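# Non-Equilibrium Random Matrix Theory at Finite N: Two-Sided Bounds on Unitary Transition Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Dyson Brownian motion of complex Hermitian $N\times N$ matrices, and the probability that at least $k$ eigenvalues lie above a given level at a given time. We construct a rate function $\Psi$ that depends on the whole initial spectrum. It is a minimal Dirichlet energy and is computed by elliptic integrals. For every $N$ and $k$, the probability is at most $e^{-\Psi(k^-)}$, with no prefactor. It is at least $\frac12e^{-\Psi(k+C\sqrt{\log N})}$ whenever the shifted index is less than $N$, where $C$ is an absolute constant. The order of this shift cannot be reduced. Both bounds hold for every initial matrix, time and level.

**I. Introduction** The Coulomb gas picture predicts the probability of an atypical spectrum from an energy. For the static Gaussian ensembles, this gave the probability that all eigenvalues are positive [1] and that a prescribed fraction are [2]. Pedro and Westphal [3] asked for the corresponding transition probabilities of Dyson Brownian motion [4]. They replaced the initial matrix by its mean eigenvalue, which acts as a linear potential, and compared the resulting large-$N$ estimate with simulations of the unitary ensemble at $N=5$. Their comparison raises two questions. What is the rate function when the initial spectrum is kept in full? And what does a large-$N$ rate function say about a matrix of fixed size?

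Earlier answers concern particular regimes. At speed $N^2$, the rate is the value of a hydrodynamic variational problem over paths of densities [5,6]. Outliers have large deviation principles at speed $N$ [7,8]. Rigidity estimates bound smaller deviations without identifying their rate [9]. In the static ensemble, bulk eigenvalue counts are asymptotically Gaussian with variance of order $\log N$ [10].

In this letter we answer both questions for the unitary ensemble. One explicit function bounds the transition probability from above at every $N$. It also bounds it from below after the index is moved by $O(\sqrt{\log N})$, provided the moved index stays below $N$. The initial spectrum may have gaps, clusters or outliers, and the probability may be of any size.

The proof is a maximum principle for an equation of the type found by Muirhead [11]. The large-$N$ form of this equation is a loop equation of Kontsevich–Penner type [12]. To solve it we use the symmetric contours of Stahl, Gonchar and Rakhmanov [13] and the length–area method [14]. The new points are that the finite-$N$ error term has a definite sign, and that it can be overcome by extrapolating between two values of the index.

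**II. Dyson Brownian Motion** Let $H$ be a Hermitian matrix with density proportional to $\exp(-\frac12\mathrm{Tr}H^2)$. In suitable units, the process started from $M_0$ has at time $s>0$ the law

$$M(s)=qM_0+\sqrt{(1-q^2)/N}\,H,\qquad q=e^{-s}.$$

Eigenvalues are listed in decreasing order. For a level $\zeta$ put

$$a_j=\sqrt{N/(1-q^2)}\,\big(q\lambda_j(M_0)-\zeta\big). \tag{1}$$

The transition probability $\mathbb P(\lambda_k(M(s))>\zeta)$ equals the probability $p_k(a)$ that $\mathrm{diag}(a)+H$ has at least $k$ positive eigenvalues. The function $p_k$ is smooth and symmetric. By Weyl's inequalities it increases with each $a_j$, and it tends to $1$ or $0$ as $a_k\to\pm\infty$, uniformly over ordered vectors $a$. Define

$$\mathcal L_k=\partial_k^2+a_k\partial_k+\sum_{j\ne k}\frac{\partial_k-\partial_j}{a_k-a_j}.$$

**Lemma 1.** $\mathcal L_kp_k=0$ wherever $a_k$ differs from the other coordinates.

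*Proof.* Let $f(A)$ be the same probability for a general Hermitian mean $A$. Multiply row $k$ and column $k$ of $\mathrm{diag}(a)+H$ by $1+\epsilon$. By Sylvester's law of inertia, the number of positive eigenvalues is unchanged. To first order, the $kk$ entry now has mean $(1+2\epsilon)a_k$ and variance $1+4\epsilon$, and the $kj$ entries have variance $1+2\epsilon$. Differentiating at $\epsilon=0$ and using the heat equation gives

$$a_k\partial_kf+\partial_k^2f+\sum_{j\ne k}\partial_{A_{kj}}\partial_{\bar A_{kj}}f=0.$$

By second-order perturbation theory, the $j$-th summand is $(\partial_kp_k-\partial_jp_k)/(a_k-a_j)$. ∎

Let $\mathcal W$ be the set of ordered vectors in which $a_k$ differs from the other coordinates. We may also prescribe equalities among those other coordinates.

**Lemma 2.** Let $\mathcal O$ be relatively open in $\mathcal W$. Let $u$ be bounded and continuous on the relative closure of $\mathcal O$, and smooth near each point of $\mathcal O$, with $\mathcal L_ku\ge0$ in $\mathcal O$. Suppose that $u\le0$ on the relative boundary, and that $\limsup u\le0$ as $|a_k|\to\infty$, uniformly in $\mathcal O$. Then $u\le0$ in $\mathcal O$.

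*Proof.* Put $b=\sum_{j\neq k}(a_k-a_j)^{-1}$. The operator $\mathcal L_k$ generates the diffusion

$$da_k=\sqrt2\,d\mathsf B_\tau+(a_k+b)\,d\tau,\qquad da_j=\frac{d\tau}{a_j-a_k}\quad(j\ne k),$$

where $\mathsf B$ is a Brownian motion. It preserves the order of, and equalities among, the coordinates $a_j$ with $j\ne k$. Run it until $|a_k|$ reaches a large number $\rho$. Until then, $|a_j|\le\mathrm{const}+\sqrt{2\tau}$.

The function $Y=\sum_{j\ne k}\log|a_k-a_j|$ satisfies $\mathcal L_kY=b^2+a_kb\ge-\rho^2/4$. On bounded time intervals, $Y+\rho^2\tau/4$ is therefore a local submartingale bounded above. It cannot approach $-\infty$, so $a_k$ meets no other coordinate.

Next, $\mathcal L_k|a|^2=2a_k^2+2N$. If $\rho$ were never reached, this would give $|a|^2\ge2N\tau+o(\tau)$. That contradicts $|a|^2\le2(N-1)\tau+O(\sqrt\tau)$. So $\rho$ is reached almost surely. Apply optional stopping to $u$ when this happens or when the process leaves $\mathcal O$, and let $\rho\to\infty$. ∎

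We also need the typical number of positive eigenvalues. Let $m_*(a)$ be $N$ times the mass of $(0,\infty)$ under the free convolution of $N^{-1}\sum\delta_{a_j}$ with the semicircle law of variance $N$. It is continuous in $a$, and $m_*\ge k$ when $a_k>2\sqrt N$.

By Biane's theorem [15], this convolution has density $\mathrm{Im}\,\omega(\xi)/\pi N$ at $\xi$. Here $\omega(\xi)$ is a continuous solution of $\omega+\sum(\omega-a_j)^{-1}=\xi$ in the closed upper half-plane, and it is the non-real solution whenever there is one. Differentiation in $\xi$ then verifies

$$\pi m_*(a-\xi)=\mathrm{Im}\Big[\tfrac12(\omega-\xi)^2+\sum_j\log(\omega-a_j)\Big], \tag{2}$$

where $a-\xi$ is the translated vector.

**III. Dirichlet energy representation** Write $z=x+iy$ for points of the upper half-plane $\mathbb H$. For $0<m<N$ define

$$U(z)=\frac{z^2}2+\sum_j\log(z-a_j),\qquad \phi_{a,m}=\mathrm{Im}\,U-\pi m.$$

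The initial spectral measure enters this harmonic function linearly. Its boundary values are $\pi(N_a(x)-m)$, where $N_a(x)=\#\{j:a_j>x\}$.

Let $\Delta(m)$ be the distance from $m$ to the set of values of $N_a$. Call $m$ *regular* if $\Delta(m)>0$. Non-integer values are always regular. If $m_*(a-\xi)$ is regular, then (2) shows that $\omega(\xi)$ is not real, so $m_*(a-\xi)$ is strictly decreasing there.

A *pass* is a path in $\mathbb H$ that starts from a real point to the left of all the $a_j$ and eventually goes to infinity along the ray $\arg z=\pi/4$. The function $\phi_{a,m}$ is positive near both ends of a pass. Define

$$\Psi(a,m)=\frac1{4\pi}\inf\Big\{\int_{\mathbb H}|\nabla h|^2:\ \phi_{a,m}+h\ge0\text{ along some pass}\Big\}. \tag{3}$$

The infimum is over Lipschitz functions $h$ that vanish on $\mathbb R$ and at infinity. The function $\Psi$ is non-decreasing in $m$, and we write $\Psi(a,k^-)$ for its left limit at $k$.

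**Theorem 3.** For all $N\ge1$, $a\in\mathbb R^N$ and $1\le k\le N$,

$$p_k(a)\le e^{-\Psi(a,k^-)}. \tag{4}$$

There is an absolute constant $C_0$ such that, if $k+C_0\sqrt{\log N}<N$, then

$$p_k(a)\ge\tfrac12\,e^{-\Psi(a,\,k+C_0\sqrt{\log N})}. \tag{5}$$

Replacing $a$ by $-a$ gives the corresponding bounds for the opposite tail. The proof occupies Sections IV and V. From now on, $c$ and $C$ denote positive absolute constants unless stated otherwise.

Two properties follow directly from (3). The first is homogeneity. Repeating each $a_j$ exactly $r$ times, multiplying $a$ by $\sqrt r$ and multiplying $m$ by $r$ multiplies $\Psi$ by $r^2$. Thus $\Psi$ is $N^2$ times a function of $m/N$ and the empirical law of the $a_j/\sqrt N$.

The second is the bound

$$\Psi(a,m)\ge\tfrac12(m-k+1)\big(|a_k|/2-1\big)\qquad\text{if }m>k-1,\ a_k\le-4N. \tag{6}$$

Indeed, on each vertical line with $a_k/2\le x\le-1$ we have $\phi_{a,m}\le-y/2-\pi(m-k+1)$. Every pass meets each such line. By Cauchy–Schwarz, $\int|\partial_yh|^2dy\ge2\pi(m-k+1)$ on each line, which gives (6).

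**IV. Saddle point evaluation** Let $P$ be a real monic quartic that is positive on $\mathbb R$. Let $z_1,z_2$ be its roots in $\mathbb H$, with imaginary parts $y_1,y_2$, and let $\gamma$ be the hyperbolic segment joining them. Take the branch $S=\sqrt P$ that is positive on $\mathbb R$, with cuts along $\gamma$ and $\bar\gamma$. Put

$$\sigma_j=\frac1{S(a_j)},\qquad R(z)=\sum_j\frac{\sigma_j}{z-a_j},\qquad w=SR-U'.$$

Then $w$ is analytic off the cuts and real on $\mathbb R$. The function $R$ has no zeros in $\mathbb H$. Since $|R'|\le|\mathrm{Im}R|/y$, its modulus changes by a bounded factor over bounded hyperbolic distances.

Call $P$ a *solution* if $w=O(z^{-2})$ at infinity. Writing $S=z^2+c_1z+c_0+O(1/z)$, this means

$$\sum\sigma_j=1,\qquad\sum\sigma_j(a_j+c_1)=0,\qquad\sum\sigma_j(a_j^2+c_1a_j+c_0)=N. \tag{7}$$

For a solution, $PR^2-U'^2=w^2+2U'w$ is rational and vanishes at infinity. Comparing its poles gives the loop equation

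$$w(z)^2+2zw(z)+2\sum_j\frac{w(z)-w(a_j)}{z-a_j}=0. \tag{8}$$

The integral of $w$ around $\gamma$ equals $\pm\int_{\mathbb R}w$, which is real. It also equals $\pm2\int_{z_1}^{z_2}SR$. Hence $h=\mathrm{Im}\int_0^zw$ is single-valued on $\mathbb H\setminus\gamma$, and $\mathrm{Im}\,U+h$ takes the same value at $z_1$ and $z_2$. We call this value $\pi m$, and call $m$ the *level* of the solution. The function

$$v=\phi_{a,m}+h=\mathrm{Im}\int_{z_1}^zSR$$

changes sign under continuation around either root, when the roots are distinct. Its modulus is therefore single-valued and subharmonic in $\mathbb H$.

**Proposition 4.** Let $m>m_*(a)$ be regular. A solution of level $m$ exists. Every such solution has simple roots, extends smoothly to nearby $(a,m)$, and gives

$$\Psi(a,m)=\frac14\int_{\mathbb R}\big(m-N_a(x)\big)w(x)\,dx-\frac18\sum_ja_jw(a_j). \tag{9}$$

Moreover, $\partial_m\Psi=\frac12\int_{\mathbb R}w\ge0$, and $\partial_j\Psi=-\frac12w(a_j)$ if $m$ is not an integer.

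So $\Psi$ is obtained by solving four equations for the four coefficients of $P$, whatever the value of $N$. We use the notation

$$\Lambda=|z_1-\bar z_2|,\quad t=\frac{|z_1-z_2|}\Lambda,\quad \kappa=2\,\mathrm{AGM}(1,t),\quad n_i=y_i^2\Lambda|R(z_i)|.$$

Here AGM is the arithmetic-geometric mean, so $\kappa$ is comparable to $1/\log(2/t)$.

*Proof. Step 1: local coordinates.* A solution with $z_1=z_2$ has $w$ entire, so $w=0$. Then $U'(z_1)=0$, and the level is $m_*$ by (2). Conversely, a zero $\omega\in\mathbb H$ of $U'$ gives the solution $S=(z-\omega)(z-\bar\omega)$.

Under a variation $\delta P$, the expression $S\,\delta w=\frac12R\,\delta P+P\,\delta R$ is a polynomial. Suppose the coefficients of $z,1,z^{-1},z^{-2}$ in $\delta w$ vanish. Then this polynomial is zero. Since $R\ne0$ off $\mathbb R$, it follows that $P$ divides $\delta P$, so $\delta P=0$. By the implicit function theorem, solutions have local coordinates $(a,\Pi)$, where $\Pi$ is the coefficient of $z^{-2}$ in $w$. The same polynomial argument gives $\partial_\Pi w=1/S$.

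Now suppose the roots are simple. The differential $\Lambda\,dz/S$ is invariant under conformal automorphisms of $\mathbb H$. Move the roots to $i\epsilon$ and $i$, where $\epsilon=(1-t)/(1+t)$. The imaginary part of its integral from $\mathbb R$ is then constant on $\gamma$, and equals

$$(1+\epsilon)\int_0^\epsilon\frac{dy}{\sqrt{(\epsilon^2-y^2)(1-y^2)}}=\frac\pi\kappa.$$

Its integral along $\mathbb R$ is $\pi(1+\epsilon)/\mathrm{AGM}(1,\epsilon)\ge2\pi$. As $SR$ vanishes at $z_1$, we obtain $\partial_\Pi m=1/(\kappa\Lambda)>0$. So $(a,m)$ are also local coordinates. Writing a dot for $\partial_m$, we have

$$\dot w=\frac{\kappa\Lambda}S,\qquad \dot h=\pi\ \text{ on }\gamma,\qquad\int_{\mathbb R}\dot w\ge2\pi\kappa. \tag{10}$$

*Step 2: the zero set.* Take any solution with a regular level, and let $Z=\{v=0\}\subset\mathbb H$. Exactly one arc of $Z$ reaches $\mathbb R$, at the point where $N_a$ jumps across $m$. Exactly three arcs go to infinity, because there $v=xy+N\arg z-\pi m+O(1/|z|)$, with a harmonic remainder. The maximum principle excludes cycles. The only vertices are $z_1,z_2$, each of degree three, or one vertex of degree four if they coincide.

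Counting ends shows that $Z$ is connected. It has the shape of an H in the first case and of an X in the second. Its complement has four components. We name them SE, NE, NW and SW in counterclockwise order, starting next to the far right of the real axis. The signs of $v$ near their outer boundaries are $-,+,-,+$.

In the X case, some pass has $\phi_{a,m}>0$ except at the vertex. On the other hand, every pass meets the steepest descent curve through the vertex, on which $\phi_{a,m}\le0$. For regular $m$, a translate of $a$ puts us in the X case. Since $\phi_{a,m}$ increases strictly with each $a_j$, we conclude that

$$\phi_{a,m}\ge0\text{ along some pass}\iff m\le m_*(a). \tag{11}$$

By monotonicity, the forward implication holds for all $m\in(0,N)$. Adding a small bump at the vertex also shows that, for non-integer $m$, $\Psi(a,m)\to0$ as $a$ approaches a point of $\{m_*=m\}$.

*Step 3: the roots stay away from the real axis.* We claim that

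$$c\Delta(m)\le n_i\le y_i\Lambda. \tag{12}$$

The upper bound follows from $\sum\sigma_j=1$. For the lower bound, let $Q$ be the box $|x-\mathrm{Re}\,z_i|\le y_i$, $0<y\le y_i$. On $Q$ we have $|S|\le Cy_i\Lambda$. Also

$$|R(z)-R(z_i)|\le\sum_j\frac{Cy_i\sigma_j}{|z-a_j||z_i-a_j|},\qquad\int_Q\frac{dx\,dy}{|z-a_j|}\le\frac{Cy_i^2}{|z_i-a_j|}.$$

Since $y_i\sum\sigma_j|z_i-a_j|^{-2}\le|R(z_i)|$, these give $\int_Q|SR|\le Cy_in_i$. On the top side of $Q$ we have $|v|\le Cn_i$, because $v(z_i)=0$. On the bottom side, $|v|\ge\pi\Delta(m)$. Integrating $|\nabla v|=|SR|$ along vertical segments and averaging proves (12).

*Step 4: existence.* Let $I$ be a maximal interval of regular levels. The set of $(\xi,m)$ with $m\in I$ and $m>m_*(a-\xi)$ is connected. Consider the subset on which $a-\xi$ has a solution of level $m$. By Step 1 this subset is open. It is non-empty, since we can start from a double root and increase $\Pi$.

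To see that it is closed, take a convergent sequence in it. By (7), $c_1$ and $c_0$ stay bounded, and $P(a_j)\le N^2$ for some $j$. Now $P-(z^2+c_1z+c_0)^2$ has degree at most one, and $P(a_j\pm1)>0$. Hence all coefficients of $P$ stay bounded. By (12), the roots stay away from $\mathbb R$. A subsequential limit is therefore a solution with the limiting level.

The same argument continues any solution smoothly across a compact interval of regular levels above $m_*$.

*Step 5: minimality.* Let $K$ be the middle edge of the H. In this step and the next, move the cut from $\gamma$ to $K$. Then $v$ and $h$ are continuous in $\mathbb H$ and harmonic off $K$.

If $v$ were positive on both sides of $K$, then $h$ would be subharmonic, hence non-positive. We would have $\phi_{a,m}\ge v\ge0$ along a pass, contrary to (11). So $K$ separates SE from NW. Consequently $\varrho=-\nabla^2h$ is the positive measure $2|SR|\,|dz|$ on $K$. A pass through SW, along $K$ and through NE shows that $h$ is admissible in (3).

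Through each interior point of $K$, draw the gradient line of $v$ that descends on both sides. There are no critical points in SE or NW, so both halves leave every compact subset of $\mathbb H$. The line crosses the pass just described exactly once. It therefore separates SW from NE and meets every pass. The union of these lines has conformal coordinates $(\alpha,\tau)$ in which $\alpha$ labels the line, $v=-|\tau|$ and $d\varrho=2\,d\alpha$.

Let $h+e$ be any competitor in (3). Each line contains a point at which $e\ge|\tau|$. If $e(\alpha,0)=-d<0$, the integral of $|\partial_\tau e|^2$ along that line is at least $(|\tau|+d)^2/|\tau|\ge4d$. Hence

$$\int|\nabla(h+e)|^2-\int|\nabla h|^2=\int|\nabla e|^2+2\int e\,d\varrho\ge0.$$

*Step 6: the value and its derivatives.* We now have $4\pi\Psi=\int h\,d\varrho=-\int\phi_{a,m}\,d\varrho$. For real $\xi$, put $\mathcal P_\xi(z)=y/|z-\xi|^2$. Green's formula gives $\pi w(\xi)=\int\mathcal P_\xi\,d\varrho$. It follows that

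$$\int d\varrho=\int_{\mathbb R}w,\qquad\int\arg(z-a_j)\,d\varrho=\pi\int_{-\infty}^{a_j}w.$$

Comparing the coefficient of $\xi^{-3}$ in $w(\xi)$ with (8) gives $\int xy\,d\varrho=\frac\pi2\sum a_jw(a_j)$. This proves (9), and with it the differentiability of $\Psi$.

Finally, change one parameter by $\epsilon$, and let $\psi$ be the resulting change in $\phi_{a,m}$. Take a smooth cutoff $\chi$, compactly supported in $\mathbb H$ and equal to $1$ near $K$. For small $\epsilon$ the function $h-\chi\psi$ is admissible. So $\Psi$ increases by at most $-\frac1{2\pi}\int\psi\,d\varrho+O(\epsilon^2)$. Taking both signs of $\epsilon$ gives the stated derivatives. ∎

The next lemma identifies the finite-$N$ error and gives its sign.

**Lemma 5.** Let $m>m_*(a)$ be a non-integer, and let $a_k$ differ from the other coordinates. Then

$$\mathcal L_k\Psi=(\partial_k\Psi)^2+\tfrac12B,\qquad 0\le B\le\frac2{\pi\kappa}\,\dot w(a_k)^2.$$

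*Proof.* Let $B=-(\partial_kw)(a_k)$, where $\partial_k$ acts on the parameters of $w$ at fixed $z$ and $m$. Then $\partial_k^2\Psi=-\frac12w'(a_k)+\frac12B$. By (8) at $z=a_k$, the remaining terms of $\mathcal L_k\Psi$ sum to $\frac14w(a_k)^2+\frac12w'(a_k)$. This proves the identity.

Use the cut $\gamma$ again, and consider $u=\partial_kv=\mathcal P_{a_k}+\partial_kh$. This function is locally harmonic, changes sign under continuation around each $z_i$, and is $O(|z-z_i|^{1/2})$ there. So $|u|$ is subharmonic in $\mathbb H$. Since $\partial_kh$ vanishes on $\mathbb R$ and at infinity, the maximum principle gives $|u|\le\mathcal P_{a_k}$. That is,

$$0\le-\partial_kh\le2\mathcal P_{a_k}.$$

By (10), a second application of the maximum principle, in $\mathbb H\setminus\gamma$, gives $-\partial_kh\le\frac2\pi(\max_\gamma\mathcal P_{a_k})\,\dot h$. Taking normal derivatives at $a_k$, we get

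$$0\le B\le\tfrac2\pi\big(\max_\gamma\mathcal P_{a_k}\big)\dot w(a_k).$$

A hyperbolic segment with endpoints $z,z'$ has height at most $|z-\bar z'|$. Apply this after the map $z\mapsto-1/(z-a_k)$. It gives $\max_\gamma\mathcal P_{a_k}\le\Lambda/S(a_k)=\dot w(a_k)/\kappa$. ∎

For the lower bound we also need the solution to vary slowly with its level.

**Lemma 6.** Let $N\ge2$, and let $m\ge m_*(a)+1$ be regular. Then, for every real $x$,

$$\kappa\ge\frac c{\log N},\qquad|\partial_m\log\dot w(x)|\le\frac C{\min(\Delta(m),\,m-m_*)}.$$

*Proof.* Put $X_i=t^2n_i/\kappa$. We first show that

$$m-m_*\le CX_i\qquad\text{if }t\le1/10. \tag{13}$$

In this range, $y_1$, $y_2$ and $\Lambda$ are comparable. Let $D\subset\mathbb H$ be the disc of radius $3t\Lambda$ about $z_i$. On $D$ we have $|SR|\le Ctn_i/y_i$ and $|v|\le Ct^2n_i$. Cauchy's formula around $\gamma$ and $\bar\gamma$ gives $|w(z)|\le Ct^2n_i/|z-z_i|$ on $\mathbb H\setminus D$.

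Integrating up from $\mathbb R$ and then around $\partial D$ gives $|h|\le CX_i$ on $\partial D$. By the maximum principle, this bound holds throughout $\mathbb H\setminus D$. The harmonic function $\phi_{a,m}=v-h$ likewise satisfies $|\phi_{a,m}|\le CX_i$ in $D$.

Choose a pass that rises through SW at the far left, follows $Z$ to its end near the imaginary direction, and finishes through NE. Along it, $\phi_{a,m}\ge-CX_i$. Now (11) gives (13).

By (7), $1=\sum\sigma_j\le N/(y_1y_2)$. For $t\le1/10$, (12) then gives $n_i\le CN$, and (13) gives $t\ge c/N$. This proves the bound on $\kappa$, which is trivial for $t>1/10$. Together, (12) and (13) also show that $X_i\ge c\min(\Delta(m),m-m_*)$ for all $t$.

By (10), $\partial_m(PR^2)=2\kappa\Lambda R$. Evaluate this at $z_i$, where $|P'(z_i)|=2y_it\Lambda^2$. The result is $|\dot z_i|=ty_i/X_i$. Finally,

$$\dot w(x)=\frac{2\,\mathrm{AGM}(|z_1-\bar z_2|,\,|z_1-z_2|)}{|x-z_1|\,|x-z_2|}.$$

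Since $y_1+y_2\le\Lambda$, each of these four distances has logarithmic derivative at most $1/\min_iX_i$ in modulus. So does the AGM, which is increasing in both arguments and homogeneous of degree one. ∎

**V. Time-dependent transition probability: the bounds** We can now prove Theorem 3.

*Proof of (4).* Fix $m\in(k-1,k)$. Let $\mathcal O=\{a\in\mathcal W:m_*(a)<m\}$ and $u=p_k-e^{-\Psi(\cdot,m)}$. Lemmas 1 and 5 give

$$\mathcal L_ku=\tfrac12Be^{-\Psi}\ge0.$$

By Step 2, $\Psi$ vanishes continuously on the boundary of $\mathcal O$, so $u\le0$ there. In $\mathcal O$ we have $a_k\le2\sqrt N$, and $p_k\to0$ as $a_k\to-\infty$. Lemma 2 gives $u\le0$ in $\mathcal O$.

Outside $\mathcal O$ we have $\Psi=0$, and coinciding coordinates are covered by continuity. Let $m\uparrow k$. ∎

*Proof of (5).* Put $J=\lceil A\sqrt{\log N}\rceil$ and $L=A'J$, where $A$ and the integer $A'\ge3$ are large absolute constants. We first consider vectors with

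$$a_{k+1}=\dots=a_{k+4L}. \tag{14}$$

For these, all levels in $(k,k+4L)$ are regular.

Suppose first that $m_*(a)\ge k+L$. The levels between $N-k-L+1$ and $N-k$ are regular for $-a$, and they exceed $m_*(-a)=N-m_*(a)$ by at least $1$. On this interval, $\Psi(-a,\cdot)$ is non-negative and non-decreasing. By (10) and Lemma 6, its second derivative is at least $c/\log N$. Applying (4) to $-a$, we obtain

$$1-p_k(a)=p_{N-k+1}(-a)\le e^{-cL^2/\log N}\le\tfrac12. \tag{15}$$

Now impose (14) on $\mathcal W$, and let $\mathcal O=\{a\in\mathcal W:m_*(a)<k+L\}$. Set

$$m_0=k+2L+\tfrac12,\qquad m_1=m_0+J,\qquad G=2\Psi(\cdot,m_1)-\Psi(\cdot,m_0).$$

Let $w_i$ and $B_i$ be the values of $w(a_k)$ and $B$ at level $m_i$. By Lemma 5,

$$\mathcal L_kG-(\partial_kG)^2=-\tfrac12(w_1-w_0)^2+B_1-\tfrac12B_0. \tag{16}$$

In $\mathcal O$, every $m\in[m_0,m_1+J]$ has $\Delta(m)\ge L$ and $m-m_*\ge L$. For large $A'$, Lemma 6 shows that $\dot w(a_k)$ changes by at most a factor $2$ between $m_0$ and $m_1$. Thus $w_1-w_0\ge J\dot w_1/2$.

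Lemmas 5 and 6 give $B_0\ge0$ and $B_1\le C\dot w_1^2\log N$. For large $A$, the right side of (16) is therefore non-positive, which says that $\mathcal L_ke^{-G}\ge0$.

Apply Lemma 2 to $u=\frac12e^{-G}-p_k$. We have $G\ge\Psi(\cdot,m_1)\ge0$, so (15) gives $u\le0$ on the boundary. As $a_k\to+\infty$ we have $p_k\to1$. As $a_k\to-\infty$, (6) gives $G\to\infty$. Hence $p_k\ge\frac12e^{-G}$ in $\mathcal O$.

By (10), $\Psi$ is convex on $[m_0,m_1+J]$, so $G\le\Psi(\cdot,m_1+J)$. Together with (15) and continuity, this proves

$$p_k(a)\ge\tfrac12e^{-\Psi(a,m_1+J)}$$

for every ordered vector satisfying (14).

For general $a$, form $\tilde a$ by lowering $a_{k+1},\dots,a_{k+4L}$ to $a_{k+4L}$. Then $p_k(a)\ge p_k(\tilde a)$. Each lowered coordinate changes $\mathrm{Im}\,U$ by at most $\pi$, so $\phi_{\tilde a,m}\ge\phi_{a,m+4L}$. By (3), $\Psi(\tilde a,m)\le\Psi(a,m+4L)$. Since $m_1+J+4L\le k+7L$, this proves (5). ∎

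The shift in (5) cannot be $o(\sqrt{\log N})$. Take $a=0$, so that $m_*=N/2$ and the saddle is at $i\sqrt N$. For $1\le d\le\log N$, use a test function equal to $\pi d$ within distance $C\sqrt d$ of the saddle, decaying logarithmically to zero at distance $\sqrt N/2$. It gives $\Psi(0,N/2+d)\le Cd^2/\log N$.

At $k=\lceil N/2+\epsilon\sqrt{\log N}\rceil$, a smaller shift would therefore give $\liminf p_k\ge\frac12e^{-C\epsilon^2}$. But the count is asymptotically normal with mean $N/2$ and variance $(\log N)/2\pi^2$ [10]. So $\lim p_k=\frac12-\sqrt\pi\,\epsilon+O(\epsilon^3)$, a contradiction for small $\epsilon$.

For bounded initial data we also obtain a two-sided estimate for the last indices. This includes the event studied in [3], that the whole spectrum lies above $\zeta$.

**Corollary 7.** If $N\ge2$ and $\max|a_j|\le\rho\sqrt N$, then for all $1\le k\le N$,

$$0\le-\log p_k(a)-\Psi(a,k^-)\le C_\rho N\sqrt{\log N}.$$

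*Proof.* Write the unordered eigenvalues as $\sqrt Nu_j$. Given the others, one of them has density proportional to

$$e^{-Nu^2/2+\psi(u)}\prod_j|u-u_j|^2.$$

Here $e^\psi$ is the average of $\exp\mathrm{Tr}[\mathrm{diag}(a)V\mathrm{diag}(\sqrt Nu)V^*]$ over unitary $V$, so $\psi$ is $\rho N$-Lipschitz. We have $|u-u_j|\le(1+|u|)(1+|u_j|)$ and $\int_0^1\log|u-u_j|\,du\ge\log(1+|u_j|)-C$. By Jensen's inequality, the conditional probability of $[0,1]$ is at least $e^{-C_\rho N}$.

For $k<N$, the probability that at least $k$ of the other eigenvalues are positive is at least $p_k/N$. So $p_{k+1}\ge e^{-C_\rho N}p_k$ after enlarging $C_\rho$, with $p_0=1$. Iterate this $O(\sqrt{\log N})$ times and apply Theorem 3. ∎

**VI. Discussion** Through (1), Theorem 3 applies at every time and to every initial matrix. It also settles the status of the linear potential of [3] in the unitary case. That approximation amounts to replacing each $a_j$ by the mean $\bar a$. The function $p_N$ is symmetric, and it is log-concave by Prékopa's theorem, being the Gaussian measure of a translate of a convex cone. Therefore

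$$p_N(a)\le p_N(\bar a,\dots,\bar a)\le e^{-\Psi((\bar a,\dots,\bar a),N^-)}.$$

By homogeneity and Corollary 7, the last exponent is the Dean–Majumdar rate [1] at the shifted wall used in [3]. So the linear-potential estimate is a rigorous upper bound at every $N$ and every time. For $a=0$ it is $3^{-N^2/2}$. At $N=1,2,3$ this gives $0.577$, $0.111$ and $0.0071$, against exact values $0.5$, $0.091$ and $0.0056$.

In general it is not the true exponent. Take $a=(T,-T)$ with $T$ large, and replicate it as in Section III. By (6), the true rate exceeds the linear-potential rate by an arbitrarily large multiple of $N^2$.

The diffusion in Lemma 2 drives a Loewner chain of the kind that occurs in multiple SLE [16]. The coupling of such chains with the Gaussian free field [17,18] suggested the energy (3), although the proofs do not use it.

Our results are restricted to $\beta=2$. For $\beta=1,4$, Lemma 1 holds with $\frac2\beta\partial_k^2$ in place of $\partial_k^2$. The two terms containing $w'(a_k)$ in Lemma 5 then no longer cancel, and we have not controlled the remainder uniformly in the initial matrix.
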